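# On How Early Behavioral Coordination Policies Must Randomize to Match Policy-Profile Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained decentralized teams generally need common randomness. A joint mixture of policy-profiles draws all of it before play, while an equivalent behavioral coordination policy draws it step by step. We ask how much of it can be postponed. For teams with finitely many observations and actions at each step, we prove the following: *i*) every joint mixture has an equivalent behavioral coordination policy whose number of randomizations up to time $t$ is bounded in terms of the narrowest later bottleneck of the information structure; and *ii*) if after step $s$ the agents share all but the last $b(s)$ steps of their histories, then the worst-case number of common random bits needed by time $t$ for exact infinite-horizon equivalence is $\Theta(\min_{s\ge t}[s+m^{b(s)}])$, even when private randomization is free. In *ii*) the team is fixed and has at least two agents, each with at least four actions and $m\ge2$ private observations of full support. We also show that the obstruction survives approximation. For a fixed even number $N$ of agents with independent uniform observations and alphabets of prime-power size $m$, two-step delayed sharing can force $m^{N/(N+4)-o(1)}$ common bits at the first step, at any fixed total variation error below one. With one-step delay, $O(\log m)$ bits always suffice at that step.

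## I. Introduction

Teams whose members exchange data with a delay, or at regular intervals, are classical objects in stochastic control [1]–[3]. The common information approach [4] treats them through a coordinator who sees the shared data and prescribes how each agent should act on her private data. Motivated by constrained problems, Khan and Subramanian [5] extended this approach to randomized policies. With finite observations and actions, they show that joint mixtures of decentralized policy-profiles and behavioral coordination policies induce the same occupation measures [5, Theorems 4 and 5, Proposition 3]. This is a team version of Kuhn's theorem [6]. For a single agent, Kuhn's theorem also lets randomness be drawn as it is needed, one action at a time. A coordinator instead draws a table with an entry for every private history, although only one entry per agent is used. This paper asks how far the equivalence can be strengthened to avoid drawing the unused entries.

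The bounds we know of concern the *total* amount of randomization. With $K$ constraints, $K$ randomizations suffice in single-agent problems [7], [8], and [5] names the corresponding count for coordinators as an application. Over a horizon $T$, Carathéodory's theorem reduces any joint mixture to $2^{O(T)}$ profiles, that is, to $O(T)$ common bits. Bounds of this kind have been refined for Bell scenarios and networks [9], [10], and joint mixtures appear in that literature as time-ordered local models [11]. These results suggest that $O(t)$ bits might suffice for the first $t$ steps of a longer process. We show that they do not, and contribute the following:

- *i*) For finitely many observations and actions at each step, Section III constructs an equivalent coordination policy with a bound on its randomizations that holds at all times simultaneously (Theorem 1).
- *ii*) For history sharing schedules, Section IV matches the resulting number of bits up to a factor independent of time and of the schedule (Theorem 2). The lower bound needs at least two agents, at least four actions, and observations of full support. With $m\ge2$ observations per agent and $t\ge d$, sharing with delay $d$ requires $\Theta(t+m^{d-1})$ bits by time $t$ in the worst case, while sharing with period $d$ requires $\Theta(t)$.
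- *iii*) For delayed sharing and independent uniform observations, Section V gives lower bounds that tolerate any fixed error below one (Theorem 3 and Corollary 2). For two-step delay, they also apply to near-optimal solutions of a strictly feasible problem with many constraints.

The upper bound combines the sequence form [12], the Derman–Strauch replacement of histories by states [13], and the vertex argument of constrained Markov decision theory [7]. Merging coordinator histories is also the idea behind [14]. The lower bounds use the two-prover consistency check of [15]. Sustaining a commitment by alternating between two provers is an idea from relativistic cryptography [16]–[18]. In those schemes the committed string is no longer than one message. Our bounds need a string much longer than an action.

## II. System Model and Preliminaries

### A. System Model

We use the model of [5], with $N$ agents and a hidden controlled Markov state. Logarithms are to base 2.

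- **Observations and Actions:** At time $t$, agent $n$ sees a common observation $O_t^{(0)}$ and a private observation $O_t^{(n)}$. She then chooses $A_t^{(n)}$ from a finite set. Throughout, observations range over finite sets, which may depend on $t$.
- **Histories:** The common, private and joint histories are $C_t=O^{(0)}_{1:t}$, $H_t^{(n)}=(O^{(n)}_{1:t},A^{(n)}_{1:t-1})$ and $H_t=(O_{1:t},A_{1:t-1})$. Given $c_t$, we write $c_s$ for its prefix at time $s\le t$.
- **Transition-law:** Let $p(h_t)$ be the probability of observing $o_{1:t}$ when the actions $a_{1:t-1}$ are applied open-loop. Call $h_t$ *feasible* if $p(h_t)>0$, and let $\mathcal C_t$ be the set of common parts of feasible histories.
- **Joint Mixtures:** Under a pure policy-profile $u$, an agent's past actions are functions of her observations, so we write $A_t^{(n)}=u_t^{(n)}(C_t,O^{(n)}_{1:t})$. A *joint mixture* $\mu$ is a probability measure on pure profiles, sampled once before play. Mixtures of behavioral profiles induce the same occupation measures [5, Theorem 4].
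- **Coordination Policies:** A *prescription* $\gamma_t$ maps each agent's private history to an action. A *behavioral coordination policy* $v$ draws $\Gamma_t\sim v_t(\cdot\mid\Gamma_{1:t-1},C_t)$, and the agents follow $\Gamma_t$.

### B. Constrained Optimization Problem

The team minimizes an expected total cost subject to upper bounds on $K$ other expected total costs, possibly discounted. These costs depend only on the *occupation measure*, namely the laws of $(H_t,A_t)$ for all $t$ [5, Lemma 3]. Two mechanisms are *equivalent* if all these laws agree.

### C. Preliminaries

Our lower bounds hold for a class that is wider than coordination policies.

**Definition 1 (Seeded Mechanism).** At time $t$, a *seeded mechanism* $x$ draws a countably valued public seed $W_t\sim\kappa_t(\cdot\mid W_{1:t-1},C_t)$. The agents then independently draw $A_t^{(n)}\sim\psi_t^{(n)}(\cdot\mid W_{1:t},C_t,H_t^{(n)})$. Thus

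$$
\mathbb P^x(w_{1:t},h_t,a_t)=p(h_t)\prod_{s=1}^t\Big[\kappa_s(w_s\mid w_{1:s-1},c_s)\prod_{n=1}^N\psi_s^{(n)}\big(a_s^{(n)}\mid w_{1:s},c_s,h_s^{(n)}\big)\Big].\tag{1}
$$

A behavioral coordination policy is the special case $W_t=\Gamma_t$.

**Definition 2.** A *node* of time $s$ is a pair $\nu=(w_{1:s-1},c_s)$ of positive probability. The *common entropy* and the *number of randomizations* up to time $t$ are

$$
\mathsf{Ent}_t(x)=\mathbb E^x\Big[-\sum_{s=1}^t\log\kappa_s(W_s\mid W_{1:s-1},C_s)\Big],\qquad
\mathsf{Ran}_t(x)=\sum_{s=1}^t\ \sum_{\nu\text{ of time }s}\big(|\operatorname{supp}\kappa_s(\cdot\mid\nu)|-1\big).
$$

Private randomization is not counted. If the seeds are strings read from a public stream of fair bits, then $\mathsf{Ent}_t$ is the expected number of bits read by time $t$.

*Roadmap:* We bound $\mathsf{Ran}_t$ from above and $\mathsf{Ent}_t$ from below. The next lemma transfers each bound to the other quantity.

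**Lemma 1.** *Every seeded mechanism satisfies $\mathsf{Ent}_t\le\log(1+\mathsf{Ran}_t)$.*

*Proof.* Assume $\mathsf{Ran}_t<\infty$. The nodes form a forest under extension. For a node $\nu$ of time $s\le t$, let $R(\nu)$ count the randomizations at $\nu$ and its descendants up to time $t$. Let $V(\nu)$ be the conditional expectation of $-\sum_{r=s}^t\log\kappa_r$ given $\nu$.

We show $V(\nu)\le\log(1+R(\nu))$ by backward induction. For $w$ in the support of $\kappa_s(\cdot\mid\nu)$, let $R_w$ be the sum of $R$ over the children reached through $w$, with $R_w=0$ if $s=t$. The induction hypothesis and Jensen's inequality give

$$
V(\nu)\le\sum_w\kappa_s(w\mid\nu)\log\frac{1+R_w}{\kappa_s(w\mid\nu)}\le\log\sum_w(1+R_w)=\log(1+R(\nu)).
$$

Averaging over the nodes of time 1 finishes the proof. ∎

## III. Coordination Policies with Few Early Randomizations

### A. System Model

In this section we use only prescriptions that ignore past actions. A *decision point* of time $s$ is a pair $(n,o^{(n)}_{1:s})$. A sequence $\gamma_{1:t}$ then assigns an action to each decision point of time at most $t$.

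A *plan* is a family of numbers $\pi(\gamma_{1:t}\mid c_t)\ge0$, for $c_t\in\mathcal C_t$, such that

$$
\sum_{\gamma_t}\pi(\gamma_{1:t}\mid c_t)=\pi(\gamma_{1:t-1}\mid c_{t-1}),\tag{2}
$$

where the right side is 1 for $t=1$. A plan defines a behavioral coordination policy by the ratios $\pi(\gamma_{1:t}\mid c_t)/\pi(\gamma_{1:t-1}\mid c_{t-1})$, with an arbitrary rule where these are undefined. A joint mixture $\mu$ defines the plan

$$
\pi^\mu(\gamma_{1:t}\mid c_t)=\mu\{u: u_s(c_s,\cdot)=\gamma_s\text{ for all }s\le t\}.
$$

**Definition 3 (Records).** For $c\in\mathcal C_{t+1}$, let $\Lambda_t(c)$ be the set of decision points of time at most $t$ that occur in some feasible $h_{t+1}$ with common part $c$. A *record* at time $t$ is a pair $(c,f)$, where $f$ assigns an action to each point of $\Lambda_t(c)$. Let $M_t$ be the number of records at time $t$.

A record keeps only those entries of past prescriptions that the common history has not ruled out. The numbers $M_t$ depend only on the model, and they can drop when data are shared. The *weight* of a record under a plan is

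$$
y_t^\pi(c,f)=\sum_{\gamma_{1:t}:\ \gamma_{1:t}|_{\Lambda_t(c)}=f}\pi(\gamma_{1:t}\mid c_t).
$$

We write $y_t^\mu$ when $\pi=\pi^\mu$. For a feasible $h_{t+1}$ with common part $c$,

$$
\mathbb P(h_{t+1})=p(h_{t+1})\sum_f y_t(c,f),\tag{3}
$$

where the sum is over those $f$ that assign $a_s^{(n)}$ to $(n,o_{1:s}^{(n)})$ for all $n$ and $s\le t$. This holds for the policy defined by $\pi$ with $y=y^\pi$, and for $\mu$ with $y=y^\mu$.

### B. Analytic and Structural Results

**Theorem 1.** *Every joint mixture has an equivalent behavioral coordination policy $v$ such that*

$$
\mathsf{Ran}_t(v)\le t\min_{s\ge t}M_s\qquad\text{for all }t.
$$

*Proof.* Call $s\ge1$ a *checkpoint* if $M_s\le M_r$ for all $r\ge s$. The $M_s$ are positive integers, so for every $t$ there is a first minimizer $s(t)$ of $M_s$ over $s\ge t$. It is the first checkpoint at or after $t$. In particular, there are infinitely many checkpoints.

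Starting at time 0, apply Lemma 2 below from each checkpoint to the next. The resulting plan has the weights of $\mu$ at every checkpoint. By (3), its policy $v$ gives $H_{s+1}$ the same law as $\mu$ for infinitely many $s$. Hence $v$ is equivalent to $\mu$.

There are at most $t$ checkpoints $s\le s(t)$, and each has $M_s\le M_{s(t)}$. Summing the bounds of Lemma 2 gives $\mathsf{Ran}_t(v)\le tM_{s(t)}$. ∎

**Lemma 2.** *Let $0\le s<s'$, and let $\pi$ be a plan up to time $s$ with $y^\pi_s=y^\mu_s$ (a void condition if $s=0$). Then $\pi$ extends to a plan up to time $s'$ with $y^\pi_{s'}=y^\mu_{s'}$ whose policy makes at most $M_{s'}$ randomizations at times $s+1,\dots,s'$.*

*Proof.* We first find an extension with the right weights. For $s=0$, take $\pi^\mu$. Otherwise, for $s<r\le s'$ and $c_r\in\mathcal C_r$, put $c=c_{s+1}$ and $f=\gamma_{1:s}|_{\Lambda_s(c)}$, and define

$$
\pi(\gamma_{1:r}\mid c_r)=\frac{\pi(\gamma_{1:s}\mid c_s)}{y_s^\mu(c,f)}\sum_{\gamma'_{1:s}:\ \gamma'_{1:s}|_{\Lambda_s(c)}=f}\pi^\mu(\gamma'_{1:s},\gamma_{s+1:r}\mid c_r).
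$$

If the denominator vanishes, so does the numerator, and we take the value 0. Equation (2) for $\pi$ follows from (2) for $\pi^\mu$.

Since $y_s^\pi=y_s^\mu$, the two plans give the same total mass to each pair $(f,\gamma_{s+1:s'})$. Now let $c'\in\mathcal C_{s'+1}$ extend $c$. Prefixes of feasible histories are feasible, so the points of $\Lambda_{s'}(c')$ of time at most $s$ lie in $\Lambda_s(c)$. The record at time $s'$ is therefore determined by $(c',f,\gamma_{s+1:s'})$. It follows that $y^\pi_{s'}=y^\mu_{s'}$.

Thus the extensions with the right weights form a nonempty polytope. It is defined by nonnegativity, the equations (2) for times $s+1,\dots,s'$, and $M_{s'}$ weight equations. Choose a vertex. Let $P$ be its number of positive variables, and let $P'$ be the number of these equations (2) with a positive right side. Each positive variable appears on the left of exactly one such equation, so the policy makes at most $P-P'$ randomizations at these times.

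The remaining equations (2) involve only zero variables. If $P>P'+M_{s'}$, some nonzero perturbation of the positive variables preserves all the equations. Small multiples of it, of either sign, stay in the polytope. This is impossible at a vertex, so $P-P'\le M_{s'}$. ∎

## IV. Sharing Schedules and Exact Equivalence

### A. System Model

Let each agent have $m\ge2$ private observations and $\ell\ge2$ actions.

**Definition 4 (Sharing Schedule).** A *sharing schedule* is an integer sequence with $b(0)=0$ and $0\le b(t)\le b(t-1)+1$. After step $t$, the agents share all their observations and actions except those of the last $b(t)$ steps. There are no other common observations.

Thus $C_t$ consists of the data of steps $1,\dots,\sigma(t)$, where $\sigma(t)=t-1-b(t-1)$ is nondecreasing. This fits Section II once the time and the unshared data are included in the hidden state. Define

$$
g(t)=\min_{s\ge t}\big[s+m^{b(s)}\big].
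$$

The function $g$ is nondecreasing, and $t+1\le g(t)\le t+m^{b(t)}$. It can be read as a minimum cut. Randomness that is needed by time $t$ must either show in the actions by time $s$, or be carried past time $s$ in prescription entries that are not yet ruled out.

**Assumption 1 (Full Support).** Under every open-loop action sequence, every finite sequence of joint private observations has positive probability.

### B. Analytic and Structural Results

**Theorem 2.** *For every sharing schedule, the following statements hold.*

*(A) Every joint mixture has an equivalent behavioral coordination policy $v$ with*

$$
\mathsf{Ent}_t(v)\le\log(1+\mathsf{Ran}_t(v))\le 2N\log(m\ell)\cdot g(t)\qquad\text{for all }t.
$$

*(B) If $N\ge2$, $\ell\ge4$ and Assumption 1 holds, there is a joint mixture such that every equivalent seeded mechanism $x$ has*

$$
\mathsf{Ent}_t(x)\ge\lfloor N/2\rfloor\log\lfloor\sqrt\ell\rfloor\cdot g(t)\qquad\text{for all }t.
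$$

*Proof.* We have $|\mathcal C_{s+1}|\le(m\ell)^{Ns}$. For $c\in\mathcal C_{s+1}$, each agent has at most $\sigma(s+1)+\sum_{j=1}^{b(s)}m^j\le s+2m^{b(s)}$ points in $\Lambda_s(c)$. Hence

$$
\log M_s\le Ns\log(m\ell^2)+2Nm^{b(s)}\log\ell .
$$

For every $s\ge t$, Theorem 1 gives $\log(1+\mathsf{Ran}_t(v))\le t+\log M_s$. Since $t\le Ns\log m$, this is at most $2N\log(m\ell)[s+m^{b(s)}]$. With Lemma 1, this proves (A). Part (B) follows from Lemma 4 below by taking logarithms and expectations. ∎

For the lower bound, fix a seeded mechanism. Call a tuple $(w_{1:t},h_t,a_t)$ *possible* if it has positive probability, and call $\omega=(w_{1:t},c_t)$ its *public state*. A trajectory $(h_t^{(n)},a_t^{(n)})$ of agent $n$ is *$\omega$-admissible* if it agrees with $c_t$ on steps $1,\dots,\sigma(t)$ and all its factors $\psi_s^{(n)}$ in (1) are positive.

**Lemma 3.** *Under Assumption 1, let $\omega$ be the public state of a possible tuple of length $t$.*

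*(a) Any choice of $\omega$-admissible trajectories, one per agent, forms a possible tuple with public state $\omega$.*

*(b) Any choice of an agent's observations at steps $\sigma(t)+1,\dots,t$ occurs in some $\omega$-admissible trajectory.*

*Proof.* The factors $\kappa_s$ in (1) depend only on $\omega$, so they are positive. The factor $p$ is positive by Assumption 1. This gives (a). For (b), the agent's factors up to step $\sigma(t)$ are determined by $\omega$ and are positive. At each later step, choose an action of positive probability. ∎

We now define the mixture for (B). Put $q=\lfloor\sqrt\ell\rfloor$ and $J=\lfloor N/2\rfloor$, and identify $q^2$ of the actions with $\{1,\dots,q\}^2$. Form $J$ disjoint pairs of agents. A leftover agent plays a fixed action. For each $t$, fix a surjection

$$
\phi_t:\{1,\dots,m\}^{b(t)}\to\{t+1,\dots,g(t)\},
$$

which exists because $1\le g(t)-t\le m^{b(t)}$.

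The mixture $\mu^\star$ draws independent uniform symbols $Z_i^j\in\{1,\dots,q\}$ for $i\ge1$ and $j\le J$. At time $t$, an agent $n$ of pair $j$ plays

$$
A_t^{(n)}=\big(Z^j_t,\ Z^j_i\big),\qquad i=\phi_t\big(O^{(n)}_{t-b(t)+1:t}\big).
$$

We say that this action *reports* on the indices $t$ and $i$. Note that $\phi_t$ reads only steps after $\sigma(t+1)$, which are still unshared at time $t+1$.

**Lemma 4.** *Under the assumptions of Theorem 2(B), let $x$ be equivalent to $\mu^\star$. Then every possible tuple of length $t$ satisfies*

$$
\prod_{s=1}^t\kappa_s(w_s\mid w_{1:s-1},c_s)\le q^{-Jg(t)}.
$$

*Proof.* By equivalence, the observations and actions of a possible tuple have positive probability under $\mu^\star$. So all actions have the form above, and all reports by one pair on one index agree. In Steps 1 and 2 we fix a pair.

*Step 1: a public state of time $t$ determines the symbols with indices $t,\dots,g(t)$.* Let $\omega$ be such a state, and let $t\le i\le g(t)$. By Lemma 3(b), each member of the pair has an $\omega$-admissible trajectory whose last action reports on $i$. By Lemma 3(a), any such trajectory of one member occurs in a possible tuple together with any such trajectory of the other. Hence all these reports have one value, which we call $z_i(\omega)$.

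In particular, an agent's action is determined by the public state and her observations. So every factor $\psi_s^{(n)}$ along a possible tuple equals 1.

*Step 2: these values persist.* Let $\omega'$ be the public state of a possible tuple of length $t+1$, and let $\omega$ be that of its prefix of length $t$. Let $t+1\le i\le g(t)$.

Since $\phi_t$ reads only steps after $\sigma(t+1)$, the first member has an $\omega'$-admissible trajectory that reports on $i$ at time $t$. Its prefix is $\omega$-admissible, so this report is $z_i(\omega)$. Since $i\le g(t+1)$, the second member has an $\omega'$-admissible trajectory that reports on $i$ at time $t+1$, with value $z_i(\omega')$. The two trajectories occur together in a possible tuple. Therefore $z_i(\omega')=z_i(\omega)$.

*Step 3: counting.* Fix a possible tuple of length $t$ with public state $\omega$. Put $T=g(t)$, and extend the private observations of the tuple arbitrarily to time $T$. Let $Q$ be the law of the seeds and actions when these observations are fed to $x$. It is given by (1) without the factor $p$.

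Divide the identity $\mathbb P^x(h_T,a_T)=\mathbb P^{\mu^\star}(h_T,a_T)$ by $p(h_T)>0$. This shows that the actions have the same law under $Q$ as when these observations are fed to $\mu^\star$. In particular, the array of first components played by the $J$ pairs at times $1,\dots,T$ is uniform on $q^{JT}$ values.

Consider the event that the seeds and actions up to time $t$ are those of the fixed tuple. By Step 1, its $Q$-probability is $\prod_{s\le t}\kappa_s$. On this event, Step 2 applied repeatedly shows that each pair's first component at time $i\in\{t+1,\dots,T\}$ equals its $z_i(\omega)$. The event thus determines the whole array, so its probability is at most $q^{-JT}$. ∎

**Corollary 1.** *Fix $N\ge2$, $m\ge2$ and $\ell\ge4$, and let Assumption 1 hold. In the worst case over joint mixtures, the least value of $\mathsf{Ent}_t$ among equivalent seeded mechanisms is $\Theta(g(t))$, with constants independent of $t$ and of the schedule. The same holds for $\log(1+\mathsf{Ran}_t)$. For the classical patterns, $g$ is as follows.*

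| Pattern | $b(t)$ | $g(t)$ |
|---|---|---|
| No sharing | $t$ | $t+m^t$ |
| Sharing with delay $d$ | $\min\{t,d-1\}$ | $t+m^{\min\{t,d-1\}}$ |
| Sharing with period $d$ | $t\bmod d$ | between $t+1$ and $t+d$ |

*Proof.* Apply Theorem 2 and Lemma 1. In the first two rows the minimum is attained at $s=t$. In the last row, take the first multiple of $d$ at or after $t$. ∎

*Remark 1.* By Carathéodory's theorem, the first $t$ steps of any mixture can be reproduced with $Nt\log(m\ell)$ common bits. When $g(t)$ is much larger than $t$, no mechanism that does this for $\mu^\star$ can be continued to an equivalent one, however much randomness it receives later.

Without sharing, the worst case can be found exactly. It shows that the direct conversion of $\mu$ into $\pi^\mu$ cannot be improved by even one randomization in general.

**Proposition 1.** *Suppose there is no sharing, $N\ge2$, and Assumption 1 holds. Fix $t$, so that $M_t=\ell^{N(m+\dots+m^t)}$. Every joint mixture has an equivalent behavioral coordination policy with $\mathsf{Ran}_t\le M_t-1$. For some joint mixture, every equivalent seeded mechanism has $\mathsf{Ent}_t\ge\log M_t$, and hence $\mathsf{Ran}_t\ge M_t-1$.*

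*Proof.* The prescription sequences used by $\pi^\mu$ up to time $t$ form a tree with at most $M_t$ leaves. This gives the upper bound.

For the lower bound, draw $\gamma_{1:t}$ uniformly and follow it up to time $t$. Then let every agent recite this table, one entry per step, finishing at a time $T$. In an equivalent mechanism, public states consist of seeds alone. By Lemma 3(a), the recited table is a function of $w_{1:T}$, and every $w_{1:T}$-admissible trajectory follows it up to time $t$.

Every $w_{1:t}$-admissible trajectory extends to a $w_{1:T}$-admissible one, by choosing actions of positive probability. By Lemma 3(b), these trajectories visit all decision points of time at most $t$. So the table is a function of $w_{1:t}$ alone. It is uniform, and $\mathsf{Ent}_t$ is the entropy of $W_{1:t}$. Hence $\mathsf{Ent}_t\ge\log M_t$. ∎

## V. Delayed Sharing and Approximate Equivalence

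Lemma 4 relies on coincidences between the agents' observations, which may be very unlikely. This section gives a construction that tolerates error.

### A. System Model

Let $N$ be even, and let $\mathbb F$ be a field with $m$ elements. Observations and actions lie in $\mathbb F$. At each step, the observations are independent, uniform, and independent of the past. Data are shared with delay 2, so $C_t$ consists of steps $1,\dots,t-2$.

Split the agents into two groups of size $N/2$. One group is *active* at odd times and the other at even times. The group that is not active is *resting*. Fix an integer $k$ with $N<k\le m$.

The mixture $\mu_k$ draws a uniform polynomial $F(z)=\sum_{t=1}^kF_tz^{t-1}$ over $\mathbb F$. Each active agent plays the value of $F$ at her current observation. Each resting agent plays $F_t$ at time $t\le k$, and 0 afterwards.

For any mechanism, let $\hat F$ be the polynomial of degree less than $k$ whose $t$-th coefficient is the action of the first resting agent at time $t$. For a polynomial $f$ of degree less than $k$, define

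$$
E_t(f)=\big\{A_t^{(n)}=f(O_t^{(n)})\text{ for every active }n\big\},\qquad E=\bigcap_{t=1}^{k+1}E_t(\hat F).
$$

We also consider the problem

$$
\text{minimize }\ 1-\mathbb P^x(E)\quad\text{subject to}\quad\mathbb P^x(\hat F=f)\le2m^{-k}\ \text{ for all }f.\tag{4}
$$

With the joint history stored in a finite hidden state, this is an undiscounted problem of horizon $k+1$ with $K=m^k$ constraints. The mixture $\mu_k$ has cost 0 and satisfies every constraint strictly.

### B. Analytic and Structural Results

**Theorem 3.** *In this model, let $x$ be a seeded mechanism that satisfies either of the following conditions:*

*(A) its law of $(H_{k+1},A_{k+1})$ is within total variation distance $\epsilon$ of that of $\mu_k$;*

*(B) it is feasible for (4) and has cost at most $\epsilon$.*

*Then*

$$
\mathsf{Ent}_1(x)\ge(1-\epsilon-\eta)(k-N)\log m,\qquad\text{where }\ \eta=5k(k/m)^{N/4}+2/m.
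$$

*In particular, for fixed $N$ and $k=\lfloor m^\delta\rfloor$ with $0<\delta<N/(N+4)$, we have $\mathsf{Ent}_1(x)\ge(1-\epsilon-o(1))\,k\log m$ as $m\to\infty$.*

*Proof.* Lemmas 5 and 6 below provide a set $\mathcal L_1(W_1)$ of at most $m^{N/2}$ polynomials such that

$$
\mathbb P^x\big(E,\ \hat F\notin\mathcal L_1(W_1)\big)\le5k(k/m)^{N/4}.
$$

Call a value of $W_1$ *likely* if its probability is at least $m^{-(k-N)}$. There are at most $m^{k-N}$ likely values. The union $\Phi$ of their sets $\mathcal L_1$ therefore has at most $m^{k-N/2}\le m^{k-1}$ elements.

By Markov's inequality applied to $-\log\kappa_1(W_1)$, the seed is not likely with probability at most $\mathsf{Ent}_1(x)/((k-N)\log m)$. Hence

$$
\mathbb P^x(E,\ \hat F\notin\Phi)\le5k(k/m)^{N/4}+\frac{\mathsf{Ent}_1(x)}{(k-N)\log m}.\tag{5}
$$

Under $\mu_k$, the event in (5) has probability at least $1-1/m$. So under (A), the left side of (5) is at least $1-\epsilon-1/m$. Under (B), we have $\mathbb P^x(E)\ge1-\epsilon$ and $\mathbb P^x(\hat F\in\Phi)\le2/m$, so it is at least $1-\epsilon-2/m$. Rearranging gives the bound. For the last statement, $\eta\to0$ because $\delta(1+N/4)<N/4$. ∎

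To state the two lemmas, let $X_t$ be the observations and actions of the active group at time $t$, and let $Y_t$ be those of the resting group. Before its new observations arrive, the active group collectively knows

$$
I_t=(W_{1:t},\ X_{1:t-2},\ Y_{1:t-1}).
$$

Put $\theta=\sqrt2\,(k/m)^{N/4}$, and define

$$
\lambda_t(f)=\mathbb P^x(E_t(f)\mid I_t),\qquad\mathcal L_t=\{f:\lambda_t(f)\ge\theta\}.
$$

Since $I_1=W_1$, the set $\mathcal L_1$ depends only on the first seed. The next lemma is the usual second-moment form of the Johnson bound [19].

**Lemma 5.** *For all $t$, we have $\sum_{f\in\mathcal L_t}\lambda_t(f)\le2$ and $|\mathcal L_t|\le m^{N/2}$.*

*Proof.* Condition on $I_t$. The $N/2$ active observations are independent and uniform, and two distinct polynomials agree at fewer than $k$ points. So for $f\ne f'$, the event $E_t(f)\cap E_t(f')$ has probability at most $(k/m)^{N/2}=\theta^2/2$.

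Let $S=\sum_{f\in\mathcal L_t}\lambda_t(f)$, so that $S\ge\theta|\mathcal L_t|$. The number of $f\in\mathcal L_t$ for which $E_t(f)$ occurs has mean $S$. Its second moment is at most $S+|\mathcal L_t|^2\theta^2/2\le S+S^2/2$. Thus $S^2\le S+S^2/2$, which gives $S\le2$. Finally, $|\mathcal L_t|\le2/\theta\le\sqrt2\,m^{N/4}\le m^{N/2}$. ∎

**Lemma 6.** *We have $\mathbb P^x(E,\ \hat F\notin\mathcal L_1)\le(2k+1)\theta\le5k(k/m)^{N/4}$.*

*Proof.* By (1), the joint law is a product of kernels of three kinds:

$$
W_t\mid(W_{1:t-1},X_{1:t-2},Y_{1:t-2}),\qquad X_t\mid I_t,\qquad Y_t\mid(W_{1:t},X_{1:t-1},Y_{1:t-2}).
$$

Every variable in $I_{t+1}$ has all its conditioning variables in $I_{t+1}$, and so do $X_t$ and $X_{t+1}$. Hence, given $I_{t+1}$, the variables $X_t$ and $X_{t+1}$ are independent and follow their own kernels. Therefore

$$
\mathbb P^x\big(E_t(f)\cap E_{t+1}(f)\mid I_{t+1}\big)=\lambda_t(f)\lambda_{t+1}(f).\tag{6}
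$$

Suppose $E$ occurs and $\hat F\notin\mathcal L_1$. Then either $\hat F\notin\mathcal L_{k+1}$, or $\hat F\in\mathcal L_{t+1}\setminus\mathcal L_t$ for some $t\le k$.

The polynomial $\hat F$ is a function of $Y_{1:k}$, and hence of $I_{k+1}$. The first case requires $E_{k+1}(\hat F)$, so it has probability at most $\theta$.

For the second case, fix $t$. Both $\mathcal L_t$ and $\mathcal L_{t+1}$ are functions of $I_{t+1}$. By a union bound, (6) and Lemma 5, this case has probability at most

$$
\mathbb E^x\sum_{f\in\mathcal L_{t+1}\setminus\mathcal L_t}\lambda_t(f)\lambda_{t+1}(f)\le\theta\,\mathbb E^x\sum_{f\in\mathcal L_{t+1}}\lambda_{t+1}(f)\le2\theta .
$$

Summing over the cases gives $(2k+1)\theta$, and $(2k+1)\sqrt2\le5k$. ∎

*Remark 2.* The mixture $\mu_k$ uses $k\log m=\log K$ bits in total. For small $\epsilon$ and $k$ as in the last statement of Theorem 3, almost all of them must be drawn before the first action. With one-step delay, Theorem 2(A) reproduces the same behavior exactly with $\mathsf{Ent}_t\le4N(t+1)\log m$. The step from delay one to delay two is also where Witsenhausen's separation conjecture fails [1], [2]. Many constraints are unavoidable in (4), since a feasible finite-horizon problem with $K$ constraints has an optimal mixture of at most $K+1$ pure profiles.

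**Corollary 2.** *Consider two agents with binary actions and independent uniform binary observations, who share with delay $d$. For each fixed $\epsilon<1$ and all sufficiently large $d$, there is a joint mixture with the following property. Every seeded mechanism whose law of $(H_t,A_t)$ is within total variation distance $\epsilon$ of the mixture's for all $t$ has $\mathsf{Ent}_d\ge2^{d/16}$. With period-$d$ sharing instead, every joint mixture has an equivalent behavioral coordination policy with $\mathsf{Ent}_d\le8(d+1)$.*

*Proof.* Put $r=\lfloor d/4\rfloor$, take $|\mathbb F|=2^r$ and $k=\lfloor2^{r/4}\rfloor$, and group the steps into rounds of length $2r$. In each round, read an agent's first $r$ observations as one field element and her last $r$ actions as another. The agents can then play $\mu_k$ round by round, with action 0 in the first half of each round.

Data shared by the last step of round $t$ come from rounds $1,\dots,t-2$. Multiplying the factors of (1) within each round therefore turns any seeded mechanism into one on rounds with delay 2. Its first seed is $W_{1:2r}$, which has entropy $\mathsf{Ent}_{2r}\le\mathsf{Ent}_d$.

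Observations and actions now have an unused half. Once these halves are included in $X_t$ and $Y_t$, the proofs of Lemmas 5 and 6 and Theorem 3 apply unchanged. As $1/4<1/3$, they give $\mathsf{Ent}_d\ge(1-\epsilon-o(1))kr$. This exceeds $2^{d/16}$ for large $d$. The last statement is Theorem 2(A) with $g(d)=d+1$. ∎

## VI. Conclusion

We studied how early a team must draw the common randomness that reproduces a joint mixture, and showed the following: *i*) with finitely many observations and actions at each step, the equivalence of [5] holds with at most $t\min_{s\ge t}M_s$ randomizations by time $t$ (Theorem 1); *ii*) for sharing schedules, under the assumptions of Theorem 2, the worst-case requirement is $\Theta(\min_{s\ge t}[s+m^{b(s)}])$ bits; and *iii*) for delayed sharing with independent uniform observations, large early draws remain necessary at any fixed error below one (Theorem 3 and Corollary 2).

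The exponent for approximate equivalence is not settled. With delay 2 and a fixed even $N$, the worst-case first draw in the model of Section V lies between $m^{N/(N+4)-o(1)}$ and $O(m\log m)$ bits, so the exponents meet only as $N\to\infty$. We also leave open a matching characterization for information structures other than sharing schedules.
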